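\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\vp}{\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An elementary existence proof for the semi-linear equation of two-photon photoacoustic tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gupta, Mishra and Roy on existence, uniqueness and $H^2$ regularity of the photon density in two-photon photoacoustic tomography. The nonlinear terms in two consecutive steps of the plain Picard iteration have a common factor. As a result, the increments of the iteration decay geometrically in the energy norm, however large the data are. Existence then follows from the Riesz representation theorem and three choices of test function. The proof needs no compactness, fixed point theorem, minimization or relaxation parameter. It also removes the smallness condition from the same authors' convergence proof for their Picard solver.
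\end{abstract}

\section{Introduction}

Photoacoustic tomography is a hybrid imaging method in which absorbed light is detected through the ultrasound it generates. Its two-photon version (2P-PAT) also accounts for photons absorbed in pairs. In the model of \cite{BRZ,RZ}, the photon density $u\ge0$ in a medium $\Omega$ satisfies
\begin{equation}\label{eq:bvp}
\begin{aligned}
-\nabla\cdot(D\nabla u)+\sigma u+\mu u^2&=0 &&\text{in }\Omega,\\
u&=g &&\text{on }\partial\Omega.
\end{aligned}
\end{equation}
Here $D$ describes diffusion, $\sigma$ and $\mu$ describe the absorption of one and of two photons, and $g\ge0$ is the illumination. Gupta, Mishra and Roy \cite{GMR} recover $\sigma$ and $\mu$ by an optimization method. Their analysis rests on \cite[Theorem 3.2]{GMR}, which says that \eqref{eq:bvp} is uniquely solvable and that its weak solutions lie in $H^2(\Omega)$.

The substantial part of this theorem is existence, and three kinds of proof are available. The first is topological. Schaefer's theorem is used in \cite{GMR}, with compactness supplied by an $H^2$ estimate, and Ren and Zhong \cite{RZh} use Schauder's theorem for the related transport model. The second is variational. Ren and Zhang \cite[Section 2]{RZ} write the nonlinearity as $\mu|u|u$, minimize a convex energy and obtain the sign of $u$ by comparison. This is brief once one quotes the existence theory of the calculus of variations, which is built on weak compactness and lower semi-continuity. The third uses a relaxed iteration. One adds a large multiple of $u$ to both sides, or damps the update, and tunes this parameter to a Lipschitz bound for the nonlinearity. The iteration then becomes monotone \cite{Sat}, \cite[Section 9.3]{Evans} or contractive \cite{AHW,HHSW}.

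In this article we show that none of these devices is needed. Write $L=-\nabla\cdot D\nabla+\sigma$ and freeze one factor of $u^2$:
\[
Lu_{k+1}+\mu u_ku_{k+1}=0 .
\]
The preceding step contains $\mu u_{k-1}u_k$, so the two steps share the factor $\mu u_k$, and
\begin{equation}\label{eq:idea}
(L+\mu u_k)(u_{k+1}-u_k)=-\mu u_k\,(u_k-u_{k-1}).
\end{equation}
The same non-negative weight stands on both sides, and the left side has the positive operator $L$ in addition. Each increment is therefore smaller than the previous one by a fixed factor, and the solution is obtained by summing the increments.

The iteration itself is not new. It is Algorithm 4.1 of \cite{GMR}, where the convergence proof requires $g$ and $\mu$ to be small. Iterative methods for $\Delta u=u^2$ go back to Ablow and Perry \cite{AP}, and finite element versions were studied by Ishihara \cite{Ish}. Our bound on the iterates is the usual weak maximum principle, which plays the same role in \cite{RZh}. The short arguments for uniqueness and regularity are standard and are those of \cite{GMR}. Our contribution is the energy estimate drawn from \eqref{eq:idea} and its use as an existence proof. We do not know an earlier source for it, although we have not been able to compare it with the full texts of \cite{AP,Ish}.

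Section \ref{sec:problem} fixes the hypotheses, and Section \ref{sec:theory} proves the theorem. Section \ref{sec:scheme} draws the consequence for the Picard solver. Section \ref{sec:examples} shows by examples that the sign and boundary hypotheses cannot be dropped, and Section \ref{sec:conclusions} concludes.

\section{A boundary value problem}\label{sec:problem}

Let $\Omega\subset\R^2$ be a bounded domain, and let $D\in W^{1,\infty}(\Omega)$ have a positive lower bound. As in \cite{GMR}, the absorption coefficients are taken from
\[
L^\sigma_{ad}=\{q\in H^1(\Omega):a_\sigma\le q\le b_\sigma\},\qquad
L^\mu_{ad}=\{q\in H^1(\Omega):a_\mu\le q\le b_\mu\},
\]
where the four bounds are positive constants. By $g\in H^{3/2}(\partial\Omega)$ we mean that $g$ is the restriction to $\partial\Omega$ of some $\vp\in H^2(\R^2)$. This is the usual space on a $C^{1,1}$ boundary, and the definition makes sense on any boundary. By the Sobolev embeddings, $\vp$ is bounded and continuous, and
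\[
H^1_g(\Omega):=\vp+H^1_0(\Omega)\subset L^4(\Omega).
\]
We equip $H^1(\Omega)$ with the equivalent inner product and norm
\[
\ip{v}{w}=\int_\Omega (D\nabla v\cdot\nabla w+\sigma vw)\,dx,\qquad \|v\|=\ip{v}{v}^{1/2}.
\]
A \emph{weak solution} of \eqref{eq:bvp} is a function $u\in H^1_g(\Omega)$ such that
\begin{equation}\label{eq:weak}
\ip{u}{\chi}+\int_\Omega\mu u^2\chi\,dx=0\qquad\text{for all }\chi\in H^1_0(\Omega).
\end{equation}

The printed statement of \cite[Theorem 3.2]{GMR} leaves several conventions implicit, and we spell them out. The condition $g\ge0$ is a standing assumption of that paper. Its proof uses the lower bound on $D$ and establishes uniqueness among non-negative solutions. The global $H^2$ estimate quoted there presupposes some regularity of $\partial\Omega$. Finally, the space $H^1_0$ in the statement must be read as $H^1_g$, because $u=g$ on the boundary.

\section{Theory of the boundary value problem}\label{sec:theory}

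We recall one result on linear equations; see \cite[Theorem 8.8]{GT} and \cite[Theorems 2.2.2.3 and 3.2.1.2]{Gri}. It enters only in the last step of the proof, after existence and uniqueness are settled.

\begin{theorem}[Linear regularity]\label{th:linear}
Let $\Omega$ and $D$ be as in Section \ref{sec:problem}. If $v\in H^1_0(\Omega)$ and $\nabla\cdot(D\nabla v)\in L^2(\Omega)$, then $v\in H^2_{loc}(\Omega)$. If $\Omega$ is convex or of class $C^{1,1}$, then $v\in H^2(\Omega)$.
\end{theorem}

We can now prove the theorem of Gupta, Mishra and Roy.

\begin{theorem}\label{th:main}
Let $\Omega\subset\R^2$ be a bounded domain, $D\in W^{1,\infty}(\Omega)$ with $\inf D>0$, $(\sigma,\mu)\in L^\sigma_{ad}\times L^\mu_{ad}$ and $0\le g\in H^{3/2}(\partial\Omega)$. Then \eqref{eq:bvp} has exactly one non-negative weak solution $u\in H^1_g(\Omega)\cap L^4(\Omega)$, and $u\le M:=\max g$. Every weak solution, whatever its sign, belongs to $H^2_{loc}(\Omega)$, and to $H^2(\Omega)$ if $\Omega$ is convex or of class $C^{1,1}$.
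\end{theorem}

\begin{proof}
\emph{Step 1: the iterates.} Put $u_0=0$. Given a bounded $u_k\ge0$, define $u_{k+1}\in H^1_g(\Omega)$ by
\begin{equation}\label{eq:picard}
\ip{u_{k+1}}{\chi}+\int_\Omega\mu u_ku_{k+1}\chi\,dx=0\qquad\text{for all }\chi\in H^1_0(\Omega).
\end{equation}
As a function of $(u_{k+1},\chi)$, the left side is an equivalent inner product on $H^1(\Omega)$. The Riesz theorem therefore gives a unique solution $u_{k+1}-\vp\in H^1_0(\Omega)$.

Take $\chi=\max(u_{k+1}-M,0)+\min(u_{k+1},0)$, which lies in $H^1_0(\Omega)$ because $0\le g\le M$.\footnote{This standard fact needs no regularity of $\partial\Omega$. For $\psi\in C_c^\infty(\Omega)$, the same truncation of $\vp+\psi$ lies in $H^1(\Omega)\cap C(\overline\Omega)$ and vanishes on $\partial\Omega$, so it lies in $H^1_0(\Omega)$ \cite[Theorem 9.17 and the remark after it]{Bre}. Now let $\vp+\psi\to u_{k+1}$ and use the continuity of truncation in $H^1(\Omega)$.} Since $\nabla u_{k+1}\cdot\nabla\chi=|\nabla\chi|^2$ and $u_{k+1}\chi\ge\chi^2$, equation \eqref{eq:picard} gives $\|\chi\|^2\le0$. Thus $0\le u_{k+1}\le M$, and the construction continues. With $\kappa=Mb_\mu/a_\sigma$ we have $0\le\mu u_k\le\kappa\sigma$ for all $k$.

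\medskip
\emph{Step 2: the increments contract.} Fix $k\ge2$. The increments $d=u_{k+1}-u_k$ and $e=u_k-u_{k-1}$ lie in $H^1_0(\Omega)$. Subtracting two consecutive equations \eqref{eq:picard} gives
\begin{equation}\label{eq:difference}
\ip{d}{\chi}=-\int_\Omega\mu u_k(d+e)\chi\,dx\qquad\text{for all }\chi\in H^1_0(\Omega).
\end{equation}
Let $I=\int_\Omega\mu u_k(d+e)^2dx$. We take $\chi=d$ and then $\chi=d+e$, and apply the Cauchy--Schwarz inequality each time:
\[
\|d\|^4\le I\int_\Omega\mu u_kd^2\,dx\le\kappa I\|d\|^2,
\qquad
I=-\ip{d}{d+e}\le\|d\|\,\|e\|-\|d\|^2 .
\]
Hence $\|d\|^2\le\kappa I\le\kappa\|d\|\,\|e\|-\kappa\|d\|^2$, that is,
\begin{equation}\label{eq:contraction}
\|u_{k+1}-u_k\|\le\frac{\kappa}{1+\kappa}\,\|u_k-u_{k-1}\|.
\end{equation}

\medskip
\emph{Step 3: existence.} By \eqref{eq:contraction}, the sequence $u_k$ converges in $H^1(\Omega)$ to some $u\in H^1_g(\Omega)$, and $0\le u\le M$. Since
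\[
|u_ku_{k+1}-u^2|\le M|u_k-u|+M|u_{k+1}-u|\to0\quad\text{in }L^2(\Omega),
\]
the limit of \eqref{eq:picard} is \eqref{eq:weak}.

\medskip
\emph{Step 4: uniqueness.} Let $\tilde u$ be another non-negative weak solution. Subtract the two equations \eqref{eq:weak} and take $\chi=u-\tilde u$. This gives $\|\chi\|^2+\int_\Omega\mu(u+\tilde u)\chi^2dx=0$, so $\chi=0$.

\medskip
\emph{Step 5: regularity.} Any weak solution $u$ lies in $L^4(\Omega)$. Therefore $v=u-\vp\in H^1_0(\Omega)$ satisfies
\[
\nabla\cdot(D\nabla v)=\sigma u+\mu u^2-\nabla D\cdot\nabla\vp-D\Delta\vp\in L^2(\Omega),
\]
and Theorem \ref{th:linear} applies.
\end{proof}

\begin{remark}
The non-negative solution also solves the equation with $\mu|u|u$ in place of $\mu u^2$, which is the form used in \cite{RZ}. For that equation Step 4 gives uniqueness without any sign restriction, because $t\mapsto|t|t$ is increasing.
\end{remark}

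\section{A numerical scheme for the forward problem}\label{sec:scheme}

The sequence in the proof is the one computed by the forward solver of \cite{GMR}, which has the following form.

\begin{algorithm}[Picard iteration]\label{alg}\
\begin{enumerate}
\item Choose a bounded function $u_0\ge0$.
\item For $k=0,1,2,\dots$, compute $u_{k+1}$ from the linear problem \eqref{eq:picard}.
\end{enumerate}
\end{algorithm}

The proof of \cite[Theorem 4.1]{GMR} bounds the ratio of consecutive increments by a multiple of $\|\mu\|_{L^\infty}\|g\|_{L^\infty}$, and then assumes this bound to be less than one. Estimate \eqref{eq:contraction} makes the assumption unnecessary, even for rough coefficients and vanishing absorption.

\begin{theorem}\label{th:picard}
Let $D,\sigma,\mu\in L^\infty(\Omega)$ be non-negative, with $D$ bounded away from zero. Let $g\ge0$ be the boundary value of some $\vp\in H^1(\Omega)\cap C(\overline\Omega)$, and put
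\[
M=\max g,\qquad
\kappa=M\sup_{0\ne\chi\in H^1_0(\Omega)}\frac{\int_\Omega\mu\chi^2dx}{\|\chi\|^2},\qquad
\gamma=\frac{\kappa}{1+\kappa}.
\]
Then $\gamma<1$, and Algorithm \ref{alg} converges in $H^1(\Omega)$ to the unique non-negative weak solution $u$ of \eqref{eq:bvp}. For $k\ge1$,
\[
\|u-u_{k+1}\|\le\kappa\,\|u_{k+1}-u_k\|\le\kappa\,\gamma^{k-1}\|u_2-u_1\|.
\]
\end{theorem}

\begin{proof}
By the Poincar\'e inequality, $\|\cdot\|$ is still an equivalent norm on $H^1_0(\Omega)$. So $\kappa$ is finite, the Riesz theorem applies on $H^1_0(\Omega)$, and the truncation in Step 1 gives $0\le u_k\le M$ for $k\ge1$. Step 2 uses $\kappa$ only through $\int_\Omega\mu u_kd^2dx\le\kappa\|d\|^2$, which holds for the present $\kappa$. Steps 2--4 take the norm only of functions in $H^1_0(\Omega)$, so they are unchanged. Summing \eqref{eq:contraction} and using $\gamma+\gamma^2+\dots=\kappa$ gives the error bound.
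\end{proof}

For example, if $\mu=0.1\sigma$ and $g\le2$, which are the proportions in the phantoms of \cite{GMR}, then $\kappa\le1/5$ and $\gamma\le1/6$.

\section{Examples}\label{sec:examples}

This section is not needed for the proof. It shows that the sign and boundary conventions of Section \ref{sec:problem} do not weaken the theorem, which is false without them. The phenomena are classical: see \cite{Kap} for the eigenfunction argument, \cite{Poh} for the equation $\Delta u=u^2$, and \cite{Gri} for corner singularities. We take $D=1$ throughout.

In the first example we drop the condition $g\ge0$. Let $\Omega$ be the unit disk, $\sigma=\mu=1$ and $g=-t$ for a constant $t>0$. Let $\lambda$ be the first Dirichlet eigenvalue of $-\Delta$, with eigenfunction $\psi>0$ normalized by $\int_\Omega\psi\,dx=1$. A weak solution would have $u+t\in H^1_0(\Omega)$, and $\chi=\psi$ in \eqref{eq:weak} would give
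\[
0=\lambda t+\int_\Omega\big(u^2+(\lambda+1)u\big)\psi\,dx\ge\lambda t-\frac{(\lambda+1)^2}{4}.
\]
So there is no solution for large $t$.

In the second example we drop the condition $u\ge0$. On the unit disk, put $\rho=1-|x|^2$ and
\[
g=0,\qquad\sigma=4,\qquad\mu=\frac{40+4\rho}{(2+\rho+\rho^2)^2},\qquad u=-\rho\,(2+\rho+\rho^2).
\]
Then $-\Delta u=8\rho-36\rho^2$ and $\mu u^2=40\rho^2+4\rho^3$, so both $u$ and $0$ solve \eqref{eq:bvp}. This example also shows that the a priori bound in the Schaefer argument of \cite{GMR} needs repair. That bound discards a multiple of $\int_\Omega\mu(u-\vp)^3dx$, whose sign is unknown, and for $\vp=0$ it would force every solution to vanish.

In the third example we allow a re-entrant corner. In polar coordinates, let $\Omega=\{0<r<1,\ 0<\theta<3\pi/2\}$ and
\[
h=r^{2/3}\sin(2\theta/3),\qquad u=1+r^2+h,\qquad\sigma=2/u,\qquad\mu=2/u^2 .
\]
Since $u\in H^1(\Omega)$ and $1\le u\le3$, the coefficients are admissible. Since $h$ is harmonic, $\Delta u=4=\sigma u+\mu u^2$. On the boundary $u$ equals $1+r^2+r^2h\in H^2(\Omega)$, and this function extends to $H^2(\R^2)$ because $\Omega$ is Lipschitz. However, $|\nabla^2h|$ is a positive multiple of $r^{-4/3}$, so $u\notin H^2(\Omega)$.

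\section{Conclusions}\label{sec:conclusions}

Because the two-photon term is quadratic, consecutive Picard steps share a weight, and their increments contract for all non-negative data. The single estimate \eqref{eq:contraction} replaces two separate arguments in \cite{GMR}: the topological proof of existence and the small-data analysis of the solver. It also gives an explicit convergence rate and a computable error bound.

\end{document}
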